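# Periodic precedence constraints on full-dimensional polyhedral cones: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zorzenon and Raisch showed that the solvability of precedence constraints repeating along $\mathbb N$, with $n$ variables per index and shifts in $\{-1,0,1\}$, can be decided in time $O(n^5)$. We treat arbitrary integer shifts, and replace $\mathbb N$ by the integer points of any rational polyhedron with a full-dimensional recession cone, such as $\mathbb N^d$. For rational weights and a fixed index set, unsolvability is decidable in polynomial time if the cone has dimension at most two or has at most one facet, and is NP-complete otherwise. If the finite graph generating the constraints is strongly connected, polynomial time suffices in every dimension. These algorithms are strongly polynomial when the index set is fixed and the shifts are bounded. On $\mathbb N$, with $m$ generating constraints and arbitrary shifts, we obtain a strongly polynomial algorithm and a randomized bound of $nm^{1+o(1)}$. Both apply to P-time event graphs with loose initial conditions and arbitrary markings.

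**Keywords:** precedence graphs, periodic graphs, P-time event graphs, vector addition systems

## 1 Introduction

A cyclic production plan with time windows consists of finitely many rules, each of which must hold for every part ever produced. If $x_i(k)$ is the time of the $k$-th occurrence of event $i$, a rule has the form

$$x_j(k+s)\ \ge\ w+x_i(k)\qquad\text{for all }k\text{ with }k,\,k+s\in\mathcal S, \tag{1}$$

where $\mathcal S=\mathbb N$. We call $s$ the shift and $w$ the weight of the rule. The dynamics of P-time event graphs (P-TEGs) is of this kind. The same inequalities describe nested loops and regular circuit arrays, where $k$ is a vector and $\mathcal S$ is, for instance, an orthant or a wedge. Our goal is to determine for which such index sets the solvability of (1) can be decided efficiently.

### 1.1 Literature review

Extending a theorem of Gallai [2], Zorzenon and Raisch proved that a countable system of precedence constraints has a real solution exactly when its graph has no *∞-weight path* [1, Theorem 2]. This means that no two nodes are joined by paths of arbitrarily large weight. Building on [3, 4], they detect ∞-weight paths in time $O(n^5)$ for $\mathcal S=\mathbb N$ and shifts in $\{-1,0,1\}$ [1, Theorem 3]. They obtain the same bound for ultimately periodic graphs [1, Theorem 4]. Larger shifts require extra variables, which makes the method pseudo-polynomial.

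For event graphs, Lee and Park [5] and Munier Kordon [6] had shown that solvability on $\mathbb N$ is equivalent to the existence of a solution affine in $k$. This gives a weakly polynomial test [6]. For shifts in $\{-1,0,1\}$, the admissible common slopes can be computed in time $O(n^4)$ [7].

The conclusions of [1] point to multi-dimensional periodic graphs as a further application. Karp, Miller and Winograd [8] and Kosaraju and Sullivan [9] detect circuits with nonpositive or zero shift in such graphs by repeated linear programming. Höfting and Wanke [10] study optimal paths on $\mathbb Z^d$, where there is no boundary.

On $\mathbb N^d$, paths are runs of a vector addition system with states (VASS). Reachability between two given nodes is then decidable [11] but Ackermann-hard [12, 13]. Some relaxations are easier. Reachability in continuous Petri nets [14] and structural cyclicity [17] are polynomial. Reachability in continuous VASSes is NP-complete [15], already in dimension two [16]. We are not aware of an earlier decision procedure for (1) on $\mathbb N^d$ with $d\ge2$.

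### 1.2 Contributions

We take for $\mathcal S$ the integer points of a rational polyhedron in $\mathbb R^d$ whose recession cone $K$ is full-dimensional. The rules form a *static graph* with $n$ nodes and $m$ arcs. Weights are rational, and shifts are integer vectors written in binary. We prove the following bounds for detecting ∞-weight paths.

| Index set | Static graph | Complexity | Theorem |
|---|---|---|---|
| part of the input | arbitrary | in NP | 2 |
| part of the input | strongly connected | polynomial | 2 |
| fixed; $d\le2$, or $K$ has at most one facet | arbitrary | polynomial | 3 |
| any other fixed set, e.g. $\mathbb N^3$ | arbitrary | NP-complete | 4 |
| $\mathbb N$ | arbitrary | $\tilde O(n^3+nm)$; randomized $nm^{1+o(1)}$ | 5 |

For a fixed index set and shifts with entries in $\{-1,0,1\}$, the polynomial algorithms are strongly polynomial, and the hardness result persists. Thus the strong polynomiality in [1, Theorem 3] extends to $\mathbb N^2$ and to all half-spaces. Unless P = NP, the third row lists exactly the index sets of our class to which it extends. The case $\mathcal S=\mathbb Z^d$ is included only for completeness (see [10]).

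All of these results rest on Theorem 1, which replaces ∞-weight paths by finite sequences of fractional circuits. Its proof uses the ordering of runs introduced by Jančar [18]. The algorithm of Section 3 combines the decomposition of [8, 9] with the support arguments of [14, 15]. In a continuous VASS each arc is scaled separately, whereas here only whole circuits may be scaled. The hardness proof borrows a prime-number encoding from Almagor, Ghosh, Leys and Pérez [19] and replaces their zero tests by weights. Theorem 5 combines the criterion of [5, 6] with parametric search [20] and fast shortest paths [21].

We do not lower the bound of [1] for ultimately periodic graphs. Section 5.3 shows that transient parts cause hardness once large shifts or unbounded dimension are allowed.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $[\![a,b]\!]=\{a,\dots,b\}$. Vector inequalities are componentwise, and $\tilde O$ hides logarithmic factors. An algorithm is *strongly polynomial in the weights* if its number of arithmetic operations is polynomial in the binary length of the input without the weights, and all numbers it produces have length polynomial in the whole input.

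## 2 $\mathcal S$-periodic graphs

### 2.1 Definitions

**Definition 1 (Domain).** A *domain* is a set $\mathcal S=\{k\in\mathbb Z^d\mid Hk\ge h\}$, where $H\in\mathbb Z^{q\times d}$, $h\in\mathbb Z^q$, $q\ge0$, and $Hu>0$ for some $u\in\mathbb Z^d$. Its *cone* is $K=\{z\in\mathbb R^d\mid Hz\ge0\}$. The rows of $H$ are denoted by $H_i$.

**Definition 2 (Static and periodic graphs).** A *static graph* $\mathcal G$ is a directed multigraph with $n$ nodes and a set $\mathcal A$ of $m$ arcs. Each arc $e$ has a shift $s(e)\in\mathbb Z^d$ and a real weight $w(e)$. The graph $\mathcal G_{\mathcal S}$ has a node $(i,k)$ for each node $i$ of $\mathcal G$ and each *position* $k\in\mathcal S$. An arc $e$ from $i$ to $j$ gives an arc of weight $w(e)$ from $(i,k)$ to $(j,k+s(e))$ whenever both nodes exist.

Paths may repeat nodes and arcs, and a *circuit* is a nonempty closed path. Shifts and weights add along paths. By [1, Theorem 2], system (1) is unsolvable exactly when the following problem has a positive answer.

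∞-WEIGHT $\mathcal S$-PATH
**Instance:** A static graph $\mathcal G$ with rational weights.
**Question:** Are two nodes of $\mathcal G_{\mathcal S}$, possibly equal, joined by paths of arbitrarily large weight?

A *component* of $\mathcal G$ is a maximal strongly connected subgraph. We write $X\preceq X'$ if component $X'$ equals $X$ or is reachable from it. A *chain* is a set of pairwise comparable components.

**Definition 3 (Scheme).** Let $x,y\in K\cap\mathbb Q^d$. A *scheme* from $x$ to $y$ consists of circuits $c_1,\dots,c_r$ of $\mathcal G$, with $r\ge0$, and positive rationals $\alpha_1,\dots,\alpha_r$, such that:

- the components of $c_1,\dots,c_r$ are nondecreasing for $\preceq$;
- the *points* $z_0=x$ and $z_j=z_{j-1}+\alpha_js(c_j)$ belong to $K$, and $z_r=y$.

Its weight is $\sum_j\alpha_jw(c_j)$. It is *closed* if $x=y=0$. It is *on* a chain $\mathcal C$ if all its circuits lie in components of $\mathcal C$.

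### 2.2 A finite characterization of ∞-weight paths

**Theorem 1.** For every domain $\mathcal S$, the graph $\mathcal G_{\mathcal S}$ contains an ∞-weight path if and only if there is a closed scheme of positive weight.

*Proof.* "⇒": Take infinitely many paths with common end nodes and strictly increasing weights. Write each as a word, in which a copy of arc $e$ starting at position $k$ gives the letter $(e,Hk-h)\in\mathcal A\times\mathbb N_0^q$. Order letters by equality in the first entry and componentwise in the second. By the lemmas of Dickson and Higman [22], in any infinite sequence of such words, some word is dominated letter by letter by a subsequence of a later word.

Hence two of the paths, the second one heavier, project onto paths of $\mathcal G$ of the form

$$e_1e_2\cdots e_r\qquad\text{and}\qquad c_0e_1c_1e_2\cdots e_rc_r .$$

Here the displayed arc $e_j$ starts at positions $k_j$ and $k'_j$ respectively, with $Hk_j'\ge Hk_j$. Since both are paths with the same end nodes, each $c_j$ is empty or a circuit. Moreover,

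$$\sum_{l<j}s(c_l)=k_j'-k_j\in K,\qquad \sum_{l=0}^r s(c_l)=0,\qquad \sum_{l=0}^r w(c_l)>0 .$$

The nonempty $c_l$, with coefficients 1, form the required scheme.

"⇐": Scale the scheme so that its coefficients are integers. Let $p_j$ be a possibly empty path from the first node of $c_j$ to the first node of $c_{j+1}$. For $N\in\mathbb N$ put

$$p(N)=c_1^{N\alpha_1}\,p_1\,c_2^{N\alpha_2}\cdots p_{r-1}\,c_r^{N\alpha_r}.$$

The shift of $p(N)$ does not depend on $N$, and its weight tends to $+\infty$. Every prefix of $p(N)$ has shift $z+v$, where $z$ lies on a segment $[Nz_{j-1},Nz_j]\subseteq K$ and $v$ belongs to a finite set independent of $N$.

Choose $M\in\mathbb N$ with $H(Mu+v)\ge h$ for all these $v$. Started at position $Mu$, all paths $p(N)$ stay in $\mathcal S$ and end at the same node. ∎

**Example 1.** Let node 1 carry a loop of shift $(1,-1)$ and weight 1, and let node 2 carry a loop of shift $(-1,1)$ and weight 0. Add arcs $1\to2$ and $2\to1$ of weight 0, with shifts $(0,0)$ and $(-1,0)$.

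On $\mathbb Z^2$, the two loops form a closed scheme of weight 1. On $\mathbb N^2$, all points of a closed scheme are 0, because no arc increases the sum of the coordinates. As no circuit has zero shift, system (1) is solvable on $\mathbb N^2$.

However, it has no affine solution $x_i(k)=\beta_i+\lambda_i\cdot k$. The arcs between the two nodes force $\lambda_1=\lambda_2$, and the loops then require $1\le\lambda_1\cdot(1,-1)\le0$. The criterion of [5, 6] therefore fails in dimension two.

## 3 Detecting ∞-weight paths along a chain

For a chain $\mathcal C$ and $y\in K\cap\mathbb Z^d$, let $\operatorname{val}(\mathcal C,y)$ be the supremal weight of schemes from $0$ to $y$ on $\mathcal C$. It is $-\infty$ if there is no such scheme. In this section we compute this value without bounding the number or the length of the circuits.

### 3.1 Definitions

A *circulation* is a vector $f\in\mathbb Q_{\ge0}^{\mathcal A}$ with equal inflow and outflow at each node. We set $s(f)=\sum_ef_es(e)$ and $w(f)=\sum_ef_ew(e)$. The circulation $\chi(c)$ counts the occurrences of each arc in a circuit $c$.

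The *pieces* of a set of arcs are its connected parts when directions are ignored. If $P$ is a piece of a set containing the support of $f$, then the restriction $f|_P$ is a circulation. If $P$ is a piece of the support itself, then by Euler's theorem $f|_P$ is a positive rational multiple of some $\chi(c)$.

For $z\in K$, let $I(z)=\{i\mid H_iz=0\}$.

**Definition 4 (Regular stage).** A *stage* in component $X$ is a triple $(x,f,y)$, where $f$ is a circulation supported in $X$, $x,y\in K\cap\mathbb Q^d$, and $y=x+s(f)$. Its weight is $w(f)$. It is *regular* if every piece $P$ of the support of $f$ satisfies

$$H_i\,s(f|_P)\ge0\quad(i\in I(x)),\qquad H_i\,s(f|_P)\le0\quad(i\in I(y)).$$

The following lemma is proved in Appendix A.

**Lemma 1.** Let $X$ be a component.

(a) For every regular stage $(x,f,y)$ in $X$, there is a scheme from $x$ to $y$ on $\{X\}$ of the same weight.

(b) For every scheme from $x$ to $y$ on $\{X\}$, there are $2q+1$ consecutive regular stages in $X$ that lead from $x$ to $y$ and have the same total weight.

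### 3.2 Computing the value of a chain

We use the theorem of Tardos [23]. A rational linear program $\max\{cx\mid Ax\le b\}$ can be solved with a number of arithmetic operations polynomial in the binary length of $A$ alone, on numbers of length polynomial in the input.

**Proposition 1.** Given $H$, $\mathcal G$ with rational weights, $\mathcal C$ and $y$, the value $\operatorname{val}(\mathcal C,y)$ can be computed by an algorithm strongly polynomial in the weights.

*Proof.* List the components of $\mathcal C$ in increasing order, each $2q+1$ times, as $X_1,\dots,X_L$. A *plan* is a tuple $F=(f^1,\dots,f^L)$ of circulations, with $f^l$ supported in $X_l$, such that all points $z^l=\sum_{j\le l}s(f^j)$ lie in $K$ and $z^L=y$. Its weight is $\sum_lw(f^l)$. It is *regular* if all stages $(z^{l-1},f^l,z^l)$ are regular. By Lemma 1, $\operatorname{val}(\mathcal C,y)$ is the supremal weight of regular plans.

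A *pattern* $\pi$ consists of sets $T_l$ of arcs of $X_l$, for $l\in[\![1,L]\!]$, and sets $I_l\subseteq[\![1,q]\!]$, for $l\in[\![0,L]\!]$. Write $\pi\sqsubseteq\pi'$ if $T_l\subseteq T_l'$ and $I_l\supseteq I'_l$ for all $l$. The pattern $\pi(F)$ of a plan consists of the supports of the $f^l$ and the sets $I(z^l)$.

Let $Q(\pi)$ be the set of plans $F$ with $\pi(F)\sqsubseteq\pi$ such that, for every $l$ and every piece $P$ of $T_l$,

$$H_i\,s(f^l|_P)\ge0\quad(i\in I_{l-1}),\qquad H_i\,s(f^l|_P)\le0\quad(i\in I_l). \tag{2}$$

This is the set of rational points of a polyhedron, whose description has polynomial length and does not involve the weights. It has three further properties.

1. A plan $F$ is regular if and only if $F\in Q(\pi(F))$.
2. If $\pi\sqsubseteq\pi'$, then $Q(\pi)\subseteq Q(\pi')$. Indeed, each piece of $T_l$ lies in one piece of $T'_l$. For a plan in $Q(\pi)$, each inequality (2) for $\pi'$ is therefore a sum of inequalities (2) for $\pi$.
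3. A nonempty $Q(\pi)$ contains a plan $F^*$ with $\pi(F)\sqsubseteq\pi(F^*)$ for all $F\in Q(\pi)$. Indeed, all quantities $f^l_e$ and $H_iz^l$ are nonnegative. An average of plans makes positive every one of them that is positive somewhere on $Q(\pi)$. The pattern $\pi(F^*)$ is found by maximizing each quantity separately.

Start from the greatest pattern $\pi_0$, in which $T_l$ contains all arcs of $X_l$ and $I_l=\emptyset$. While $Q(\pi_t)\ne\emptyset$, let $\pi_{t+1}$ be the pattern given by property 3 for $Q(\pi_t)$. Then $\pi_{t+1}\sqsubseteq\pi_t$. After at most $Lm+(L+1)q$ strict decreases, we reach an empty $Q(\pi_t)$ or a fixed point $\pi$.

Every regular plan $F$ belongs to every $Q(\pi_t)$. This follows by induction: $\pi(F)\sqsubseteq\pi_t$ gives $F\in Q(\pi_t)$ by properties 1 and 2, and hence $\pi(F)\sqsubseteq\pi_{t+1}$. So if some $Q(\pi_t)$ is empty, the value is $-\infty$.

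At a fixed point $\pi$, take $F^*\in Q(\pi)$ with $\pi(F^*)=\pi$. For any $F\in Q(\pi)$ and rational $\theta\in(0,1)$, the plan $(1-\theta)F+\theta F^*$ lies in $Q(\pi)$ and has pattern $\pi$, so it is regular. Regular plans thus form a dense subset of $Q(\pi)$. Consequently $\operatorname{val}(\mathcal C,y)$ is the supremum of the weight over $Q(\pi)$.

We have solved polynomially many linear programs, and the weights occur only in the objective of the last one. Tardos's theorem completes the proof. ∎

**Theorem 2.** With the domain given as part of the input, ∞-WEIGHT $\mathcal S$-PATH is in NP. For strongly connected static graphs, and more generally for a bounded number of components, it has an algorithm strongly polynomial in the weights.

*Proof.* By Theorem 1, the answer is positive exactly when $\operatorname{val}(\mathcal C,0)>0$ for some chain $\mathcal C$. Guess the chain, or enumerate all chains, and apply Proposition 1. ∎

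**Example 2.** For Example 1 on $\mathbb N^2$, the set $Q(\pi_0)$ contains plans of positive weight, which use the two loops equally. In $\pi_1$ only the loops remain, as separate pieces, and $I_l=\{1,2\}$ for all $l$. Condition (2) then eliminates both loops, and the value is 0.

## 4 The dichotomy

A static graph may have exponentially many chains. Whether a suitable one can be found efficiently depends on the cone.

### 4.1 Tractable domains

The next two lemmas are proved in Appendices B and C. Weights are rational throughout this section.

**Lemma 2.** Suppose that $K$ has at most one facet. If there is a closed scheme of positive weight, then there is one with at most $2d+2$ circuits.

**Lemma 3.** Let $d=2$, and suppose that no closed scheme with at most three circuits has positive weight. Consider a scheme from $0$ to a boundary point of $K$. Then some scheme with the same ends, using a subsequence of its circuits, has at least the same weight and has no two consecutive points in the interior of $K$.

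**Theorem 3.** Fix a domain $\mathcal S$ such that $d\le2$ or $K$ has at most one facet. Then ∞-WEIGHT $\mathcal S$-PATH has an algorithm strongly polynomial in the weights. For bounded shifts, this algorithm is strongly polynomial.

*Proof.* If $K$ has at most one facet, compute $\operatorname{val}(\mathcal C,0)$ for all chains with at most $2d+2$ components. This suffices by Theorem 1 and Lemma 2.

In the remaining case, $d=2$ and the boundary of $K$ consists of two rays, generated by integer vectors $y_1,y_2$. Put $y_0=0$. First compute $\operatorname{val}(\mathcal C,0)$ for all chains with at most three components. If one value is positive, we are done. Otherwise Lemma 3 applies.

For each component $X$ and each $a\in\{0,1,2\}$, we construct a chain $\mathcal C(X,a)$ that maximizes $\operatorname{val}(\cdot,y_a)$ among the chains with greatest element $X$. Process the components in topological order. Let $\mathcal C(X,a)$ be a chain of greatest value among the candidates

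$$\{X\},\qquad \{X'',X\},\qquad \mathcal C(X',a')\cup\{X'',X\}, \tag{3}$$

where $X'\preceq X''\prec X$ and $a'\in\{0,1,2\}$.

To prove by induction that this choice is optimal, take any scheme from $0$ to $y_a$ on a chain with greatest element $X$. We show that some candidate has value at least its weight. We may assume that the scheme has the form given by Lemma 3.

Let $c_1,\dots,c_t$ be its circuits outside $X$. If $t=0$, the scheme is on $\{X\}$. Otherwise let $X''$ be the component of $c_t$, and choose $j\in\{t-1,t\}$ with $z_j$ on the boundary of $K$. If $j=0$, the scheme is on $\{X'',X\}$.

If $j>0$, let $X'$ be the component of $c_j$, and write $z_j=\beta y_{a'}$ with rational $\beta>0$. Dividing the first $j$ coefficients by $\beta$ gives a scheme from $0$ to $y_{a'}$ on a chain with greatest element $X'$. By induction, its weight is at most $\operatorname{val}(\mathcal C(X',a'),y_{a'})$. We can therefore replace the first $j$ terms by $\beta$ times a scheme on $\mathcal C(X',a')$, with arbitrarily small loss of weight. The result is on the third candidate in (3), which proves the claim.

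The answer is positive exactly when $\operatorname{val}(\mathcal C(X,0),0)>0$ for some $X$. In total, Proposition 1 is used $O(n^3)$ times. ∎

### 4.2 Hard domains

**Theorem 4.** Fix a domain $\mathcal S$ such that $d\ge3$ and $K$ has at least two facets. Then ∞-WEIGHT $\mathcal S$-PATH is NP-complete, even when all weights and all entries of shifts belong to $\{-1,0,1\}$.

*Proof.* Membership in NP follows from Theorem 2.

*Coordinates.* Since $K$ has at least two facets, there are two facets $K_1,K_2$ whose intersection has dimension $d-2\ge1$. Choose integer vectors

$$v_1\in K_2\setminus K_1,\qquad v_2\in K_1\setminus K_2,\qquad 0\ne v_3\in K_1\cap K_2 .$$

For $i=1,2$, the linear form defining $K_i$ is positive on $v_i$ and vanishes on the other two vectors. Hence $v_1,v_2,v_3$ are linearly independent, and every point of $K$ in their span has nonnegative coefficients on $v_1$ and $v_2$. Conversely, their nonnegative combinations lie in $K$.

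Put $\nu_j=v_1$ for even $j$ and $\nu_j=v_2$ for odd $j$. For $v$ in the span, let $\langle v\rangle_j$ be its coefficient on $\nu_{j+1}$.

*Construction.* We reduce from the NP-complete problem EXACT COVER BY 3-SETS [24]. It asks whether some of $r$ given triples partition $[\![1,g]\!]$. Let $p_1,\dots,p_g$ be the first $g$ primes, and let $t_l$ be the product of the primes indexed by the $l$-th triple. These numbers are polynomially bounded. Put

$$\Pi=\prod_ip_i,\qquad \Theta=\prod_lt_l,\qquad B=\lceil\log_2(\Pi\Theta)\rceil,\qquad N=B+r+g .$$

A set of triples is an exact cover if and only if the product of its numbers $t_l$ equals $\Pi$.

The static graph has layers $0,\dots,N+1$. An arc of zero shift and zero weight leads from each node to each node of the next layer. Each node carries one loop, with the following shift.

- Layer $0$ has one node, with shift $\nu_0$.
- In layer $j\in[\![1,N]\!]$, the shift is $a\nu_j-b\nu_{j-1}$, plus $v_3$ if $j=B$, where:
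  - for $j\le B$, there is one node, with $(a,b)=(2,1)$;
  - for $j=B+l$ with $l\in[\![1,r]\!]$, there are two nodes, with $(a,b)=(1,1)$ and $(a,b)=(t_l,1)$;
  - for $j=B+r+i$ with $i\in[\![1,g]\!]$, there is one node, with $(a,b)=(1,p_i)$.
- Layer $N+1$ has one node, with shift $-2\nu_N-v_3$.

A loop of shift $\sigma$ in layer $l$ has weight $-2\sum_{j=l}^N\langle\sigma\rangle_j$, increased by 1 if $l=0$.

*Closed schemes.* After merging circuits in the same layer, a closed scheme chooses in each layer $j$ one loop, of shift $\sigma_j$, and a coefficient $\alpha_j\ge0$. For $j\le N$, let $\xi_j\ge0$ and $\varepsilon_j\ge0$ be the coefficients of $\sum_{l\le j}\alpha_l\sigma_l$ on $\nu_j$ and $\nu_{j+1}$. Then $\xi_0=\alpha_0$ and $\varepsilon_0=0$.

For $j\in[\![1,N]\!]$, let $(a_j,b_j)$ be the parameters of the chosen loop, and put $\rho_j=a_j/b_j$. We have

$$\varepsilon_j=\xi_{j-1}-b_j\alpha_j,\qquad \xi_j=\varepsilon_{j-1}+a_j\alpha_j=\varepsilon_{j-1}+\rho_j(\xi_{j-1}-\varepsilon_j). \tag{4}$$

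The last point is 0 exactly when $\varepsilon_N=0$, $\alpha_{N+1}=\alpha_B$ and $\xi_N=2\alpha_B$. Since $\varepsilon_j=\sum_{l\le j}\alpha_l\langle\sigma_l\rangle_j$, the weight of the scheme is

$$\alpha_0-2E,\qquad\text{where } E=\sum_{j=0}^N\varepsilon_j .$$

Let $R_j=\rho_j\cdots\rho_N$, with $R_{N+1}=1$. Then $R_{B+1}$ is the product of the chosen numbers $t_l$ divided by $\Pi$. Also $R_j\le\Theta$ for all $j>B$.

*Suppose that an exact cover exists.* Choose the corresponding loops, and set $\alpha_0=1$, $\alpha_j=\xi_{j-1}/b_j$ for $j\in[\![1,N]\!]$, and $\alpha_{N+1}=\alpha_B$. All $\varepsilon_j$ vanish, all points lie in $K$, and $\xi_N=R_{B+1}\xi_B=2\alpha_B$. This is a closed scheme of weight 1.

*Suppose that no exact cover exists.* Then $|1-R_{B+1}|\ge1/\Pi$ for every choice of loops. Assume that some closed scheme has $\alpha_0>2E$, and put $\gamma=2\alpha_B=2(\xi_{B-1}-\varepsilon_B)$. By (4), $\xi_j\ge2(\xi_{j-1}-\varepsilon_j)$ for $1\le j<B$. Therefore

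$$\gamma\ \ge\ 2^B(\alpha_0-E)\ >\ 2^BE. \tag{5}$$

On the other hand, unfolding (4) from $\xi_B=\gamma+\varepsilon_{B-1}$ gives

$$\gamma=\xi_N=R_{B+1}\gamma+\sum_{j=B}^NR_{j+1}\varepsilon_{j-1}-\sum_{j=B+1}^NR_j\varepsilon_j .$$

Both sums lie in $[0,\Theta E]$. Hence $\gamma\le\Pi\Theta E\le2^BE$, contradicting (5). By Theorem 1, the reduction is correct.

Finally, all shifts and weights are polynomially bounded integers. Subdivide each loop into an elementary circuit with the same total shift and weight, using only entries in $\{-1,0,1\}$. This does not change the points or weights of schemes. ∎

## 5 $\mathbb N$-periodic graphs and P-time event graphs

### 5.1 Detecting ∞-weight paths

On $\mathbb N$ we can avoid linear programming, and with it any dependence on the size of the shifts. For a component $X$, let

$$\Lambda_X=\{\lambda\in\mathbb R\mid w(c)\le\lambda s(c)\text{ for all circuits }c\text{ in }X\}.$$

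This is a closed interval, determined by the finitely many elementary circuits. If it is nonempty, let $\lambda^-_X$ and $\lambda^+_X$ be its ends, possibly infinite. The next criterion is essentially that of [5, 6]. We derive it for arbitrary static graphs.

**Lemma 4.** The graph $\mathcal G_{\mathbb N}$ has no ∞-weight path if and only if all $\Lambda_X$ are nonempty and $\lambda^-_X\le\lambda^+_{X'}$ whenever $X\preceq X'$.

*Proof.* Suppose that the condition fails. One possibility is a circuit of zero shift and positive weight, which is a closed scheme by itself. Otherwise there are circuits $c,c'$ in components $X\preceq X'$ with $s(c)>0>s(c')$ and $w(c)/s(c)>w(c')/s(c')$. With coefficients $1/s(c)$ and $-1/s(c')$, they form a closed scheme of positive weight.

Suppose that the condition holds. Choose a real $\lambda_0$ below all $\lambda^+_X$, and let $\lambda(X)$ be the maximum of $\lambda_0$ and all $\lambda^-_{X'}$ with $X'\preceq X$. Then $\lambda(X)\in\Lambda_X$, and $\lambda(X)$ is nondecreasing in $X$. For a closed scheme, let $\lambda_j$ be the value assigned to the component of $c_j$. The weight of the scheme is at most

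$$\sum_{j=1}^r\lambda_j(z_j-z_{j-1})=-\sum_{j=1}^{r-1}(\lambda_{j+1}-\lambda_j)z_j\le0 .$$

In both cases, Theorem 1 gives the claim. ∎

**Theorem 5.** Let $m\ge n$. With arbitrary integer shifts, ∞-WEIGHT $\mathbb N$-PATH is solvable in deterministic strongly polynomial time $\tilde O(n^3+nm)$. It is also solvable with $nm^{1+o(1)}$ arithmetic operations by a randomized algorithm that is correct with high probability. Both operation counts hold for real weights.

*Proof.* Once the intervals are known, Lemma 4 is checked in linear time in topological order. By symmetry, it suffices to compute $\lambda^-_X$ or to find that $\Lambda_X$ is empty. We use parametric search [20].

A *test* at $\lambda$ finds a positive circuit in $X$ for the weights $w-\lambda s$, or reports that none exists. Let $T$ be its cost. Take also an algorithm that decides whether such a circuit exists using $W$ additions and comparisons, with the comparisons grouped into $D$ rounds of independent ones. Run it with an indeterminate $\lambda$ in an interval $(a,b)$, initially $\mathbb R$.

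Each comparison asks for the sign of an affine function of $\lambda$. While some nonconstant functions of the current round have roots in $(a,b)$, perform a test at the median of these roots. If it finds a circuit of positive shift, move $a$ to that root. In all other cases, move $b$ to it. If $\Lambda_X\neq\emptyset$, we maintain $\lambda_X^-\le b$, and $a<\lambda^-_X$ unless $a=-\infty$.

At the end, the algorithm gives one answer for all of $(a,b)$. If $(a,b)\subseteq\Lambda_X$, then $\lambda^-_X=-\infty$. Otherwise $(a,b)$ is disjoint from $\Lambda_X$. In that case $\Lambda_X$ is nonempty exactly when $b$ is finite and belongs to $\Lambda_X$, and then $\lambda^-_X=b$. The total cost is $O(W+DT\log W)$.

For the deterministic bound, simulate repeated max-plus squaring, after maximizing over parallel arcs. This has $W=\tilde O(n^3+m)$ and $D=O(\log^2m)$. Perform the tests with the Bellman–Ford algorithm, so that $T=O(nm)$. All test values are ratios of integer combinations of the input with polynomially bounded coefficients, so all numbers have polynomial length.

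For the randomized bound, simulate the Bellman–Ford algorithm, with $W=O(nm)$ and $D=O(n\log m)$. By [21, Theorem 1.1], single-source shortest paths with real weights can be computed by a Las Vegas algorithm in time $m^{1+o(1)}$ with high probability. Run it on the negated weights from an added source, stop it at its time bound, and check the resulting distances against all arcs. The check always fails if a positive circuit exists, and succeeds with high probability otherwise.

To obtain the circuit, find by bisection the first arc, in a fixed order, whose addition creates a positive circuit. Close it by a heaviest path through the preceding arcs. With $O(\log m)$ repetitions of each call, $T=m^{1+o(1)}$ and all tests are correct with high probability. Summing over the components gives both bounds. ∎

### 5.2 Consistency with loose initial conditions

Consider a P-TEG under the loose initial conditions of [1]. A place from transition $j$ to transition $i$, with $\mu$ initial tokens and time window $[\tau^-,\tau^+]$, imposes

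$$\tau^-+x_j(k)\le x_i(k+\mu)\le\tau^++x_j(k)\qquad(k\in\mathbb N).$$

The P-TEG is *consistent* if these inequalities, together with $x_i(k)\le x_i(k+1)$, have a real solution.

Each place gives an arc $j\to i$ of shift $\mu$ and weight $\tau^-$. If $\tau^+$ is finite, it also gives an arc $i\to j$ of shift $-\mu$ and weight $-\tau^+$. Each transition gives a loop of shift 1 and weight 0. Theorem 5 then yields the following.

**Corollary 1.** Consider a P-TEG with $n$ transitions, at most $m$ places, where $m\ge n$, and an arbitrary initial marking. Its consistency under loose initial conditions can be decided in strongly polynomial time $\tilde O(n^3+nm)$, or with high probability in $nm^{1+o(1)}$ arithmetic operations.

The corresponding bound in [1] is $O(\tilde n^5)$, where $\tilde n=n+\sum_p\max\{0,\mu_p-1\}$ and $\mu_p$ is the marking of place $p$.

### 5.3 Transient parts

Strict initial conditions add finitely many exceptional arcs to a periodic graph. In our setting, even one such arc changes the complexity.

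**Proposition 2.** Let finitely many arcs be added to $\mathcal G_{\mathbb N^d}$, and let all weights be integers. The existence of an ∞-weight path is decidable. Even with one added arc, it is Ackermann-hard when $d$ is part of the input, and NP-hard when $d=1$ and shifts are written in binary.

*Proof.* For hardness, give all arcs of $\mathcal G$ weight 0, and add an arc of weight 1 from a node $v'$ to a node $v$. There is an ∞-weight path exactly when $v'$ is reachable from $v$. This is VASS reachability, which is Ackermann-hard [12, 13]. For $d=1$ it includes SUBSET SUM: join consecutive nodes of a line by two arcs with shifts $0$ and $a_i$, and end with an arc that subtracts the target.

For decidability, first apply Theorem 2 to $\mathcal G_{\mathbb N^d}$. If it has an ∞-weight path, we are done. Otherwise the supremal weight $\delta(v,v')$ between any two ends of added arcs is an integer or $-\infty$.

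Whether $\delta(v,v')>-\infty$ is a VASS reachability question, hence decidable [11]. The same holds for $\delta(v,v')\ge t$. To see this, let two extra counters, starting at $\max\{-t,0\}$ and $\max\{t,0\}$, collect the positive and negative parts of the weights. Require a new final state to empty them, by decrementing both together or the first alone. Thus $\delta(v,v')$ is found by a finite search.

Form the finite graph consisting of the added arcs and arcs of weight $\delta(v,v')$. Every path of the enlarged graph that uses an added arc is dominated in weight by a path of this finite graph, preceded and followed by paths of $\mathcal G_{\mathbb N^d}$. So an ∞-weight path exists exactly when the finite graph has a positive circuit. ∎

## 6 Conclusions

We classified the complexity of periodic precedence constraints over all rational polyhedra with a full-dimensional recession cone. Polynomial time extends from $\mathbb N$ to planar cones and half-spaces. In higher dimensions, a second facet makes the problem NP-complete, and the hardness lies entirely in the choice of a chain of components.

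For VASSes, the results say that the existence of *some* pair of configurations joined by runs of unbounded weight is in NP, although reachability between a *given* pair is Ackermann-hard. We leave open whether the planar case is strongly polynomial for unbounded shifts, and how to classify domains of bounded width, such as strips.

## Appendix A Proof of Lemma 1

(a) Write the restrictions of $f$ to the pieces of its support as $\beta_1\chi(c_1),\dots,\beta_t\chi(c_t)$. Starting from $x$, repeat $N$ times the sequence $c_1,\dots,c_t$ with coefficients $\beta_1/N,\dots,\beta_t/N$. This ends at $y$ and has weight $w(f)$. It remains to check that $H_iz\ge0$ at each point $z$.

If $i\in I(x)$, then $H_iz$ starts at 0 and never decreases. If $i\in I(y)$, it never increases and ends at 0. Any other row is positive on the whole segment $[x,y]$, and all points lie within $O(1/N)$ of this segment. For large $N$ we obtain a scheme.

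(b) Let the scheme have points $z_0,\dots,z_r$, and put $J_j=I(z_0)\cap\dots\cap I(z_j)$. Every circuit of the scheme satisfies

$$H_i\,s(c_j)=0\qquad(i\in J_r). \tag{6}$$

Let $j_1<\dots<j_a$ be the indices $j$ with $J_j\ne J_{j-1}$, so that $a\le q$. Starting from $x_0=x$, we construct points $x_t=x_{t-1}+\theta_ts(c_{j_t})\in K$ with $I(x_t)=J_{j_t}$ and rational $\theta_t\in(0,\alpha_{j_t}/2]$.

Inductively, $I(x_{t-1})=J_{j_t-1}$. For $i$ in this set,

$$H_i\,s(c_{j_t})=H_iz_{j_t}/\alpha_{j_t}\ge0,$$

with equality exactly when $i\in J_{j_t}$. All other rows are positive at $x_{t-1}$. Any sufficiently small $\theta_t$ therefore works, and we end with $I(x_a)=J_r$.

Apply the same construction to $z_r,\dots,z_0$ with negated shifts. It gives $x'_0=y$ and $b\le q$ further points $x'_t=x'_{t-1}-\theta'_ts(c_{j'_t})\in K$, with $I(x'_b)=J_r$.

Each triple $(x_{t-1},\theta_t\chi(c_{j_t}),x_t)$ or $(x'_t,\theta'_t\chi(c_{j'_t}),x'_{t-1})$ is a stage with a single piece. Such a stage is regular, because both its ends lie in $K$. The remainder

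$$f=\sum_j\alpha_j\chi(c_j)-\sum_t\theta_t\chi(c_{j_t})-\sum_t\theta'_t\chi(c_{j'_t})$$

is a nonnegative combination of the $\chi(c_j)$. So is its restriction to any piece of its support, since a circuit with positive coefficient lies within one piece. By (6), the stage $(x_a,f,x'_b)$ is regular.

We have obtained $a+b+1\le2q+1$ consecutive regular stages with the required total weight. Stages with zero circulation complete the list. ∎

## Appendix B Proof of Lemma 2

Write $K=\{z\mid\eta z\ge0\}$, where the rational row vector $\eta$ may be zero. Fix the circuits of a closed scheme of weight $\omega>0$, and put $\eta_j=\eta s(c_j)$. Call $\beta\in\mathbb Q^r_{\ge0}$ *balanced* if the partial sums of $\sum_j\beta_j\eta_j$ are nonnegative and the total is zero. The coefficient vector $\alpha$ of the scheme is balanced.

Every balanced $\beta\neq0$ is a sum of balanced vectors with at most two nonzero entries. We prove this by induction on the size of its support. If $\beta_j>0$ and $\eta_j=0$, split off that entry.

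Otherwise let $j$ be the first index of the support with $\eta_j<0$, and let $i$ be the preceding index of the support. Both exist, and $\eta_i>0$. Put $\theta=\min\{\beta_i\eta_i,\beta_j|\eta_j|\}$, and split off the vector with entries $\theta/\eta_i$ at $i$ and $\theta/|\eta_j|$ at $j$. Only the partial sums ending at $i,\dots,j-1$ change. They were at least $\beta_i\eta_i$ and decrease by $\theta$. So the remainder is balanced and has smaller support.

Decompose $\alpha$ in this way, and map each summand to its total shift and weight in $\mathbb Q^{d+1}$. The images sum to $(0,\omega)$. By Carathéodory's theorem for cones, $(0,\omega)$ is a nonnegative rational combination of at most $d+1$ of them. The same combination of the summands is balanced and has at most $2d+2$ nonzero entries. It defines a closed scheme of weight $\omega$. ∎

## Appendix C Proof of Lemma 3

Suppose that $z_j$ and $z_{j+1}$ are interior. Since $z_0$ and $z_r$ lie on the boundary, the circuits $c_j,c_{j+1},c_{j+2}$ exist. As $d=2$, there is a nonzero $\beta\in\mathbb Q^3$ with

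$$\beta_1s(c_j)+\beta_2s(c_{j+1})+\beta_3s(c_{j+2})=0 .$$

Let $\omega=\beta_1w(c_j)+\beta_2w(c_{j+1})+\beta_3w(c_{j+2})$. Choose the sign of $\beta$ so that $\omega\ge0$, and so that $\beta$ has a negative entry if $\omega=0$. Add $\theta\beta$ to the three coefficients, with $\theta\ge0$. The weight does not decrease, and only $z_j$ and $z_{j+1}$ move.

Suppose that the coefficients stayed nonnegative and the points stayed in $K$ for all $\theta$. Then $\beta\ge0$, and the partial sums of the displayed relation lie in $K$. The nonzero entries of $\beta$ would define a closed scheme with at most three circuits and weight $\omega>0$, contrary to the hypothesis.

Hence there is a largest admissible $\theta$, and it is rational. At this value, a coefficient vanishes or one of the two points reaches the boundary. Delete the circuits with zero coefficient. The number of circuits plus the number of interior points has decreased, so finitely many repetitions give the required scheme. ∎
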